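# The switching rate needed to synchronize directed hyperrings with non-resonant coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently fast periodic switching between balanced directed hypergraphs inherits synchronization from the averaged structure. We ask how fast the switching must be, and whether a better schedule can lower the rate. We consider limit-cycle oscillators that alternate between two $N$-node hyperrings of opposite drift, with a non-resonant coupling, i.e., one whose Master Stability Function has zero slope at the origin. Under a positivity condition on a memory kernel of the single oscillator, we prove a lower bound for all switching signals, periodic or not. To make the synchronous cycle linearly stable at every phase, a signal must switch at least $(c_*-o(1))N$ times per unit time. The constant $c_*$ is explicit and independent of the coupling strength. If the drift-free average is also stable at all wavelengths, periodic switching attains this bound, whereas Markov switching needs a rate of order $N^2$. For Stuart–Landau oscillators with monomial coupling of phase exponent at least two, and under the same stability assumption, we also treat signals that know the phase of the cycle. Such signals either succeed at a rate independent of $N$ or save only a factor $0.8517\ldots$, and we determine which case occurs.

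## I. Introduction

Whether a population of identical oscillators can sustain a common rhythm depends on the units and on the pattern of their interactions. For a static network, the Master Stability Function (MSF) separates these two ingredients: the synchronous state is linearly stable when all transverse Laplacian eigenvalues lie in a region fixed by the local dynamics and the coupling function [1]. The method extends to directed hypergraphs, in which several tail nodes act jointly on a head node [2].

When the interactions change in time, the basic tool is averaging. A network that switches fast enough is synchronized whenever its time average is [3,4]. Segnou, Carletti and Ghosh [5] recently proved this principle for balanced directed hypergraphs with nonlinear coupling. They illustrated it with Stuart–Landau (SL) oscillators that alternate between two directed hyperrings, each unstable on its own. Their theorem provides a threshold $\varepsilon^*$ for the switching timescale but no value for it. They leave open the estimate of $\varepsilon^*$, as well as the cases of random and irregular switching.

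Two kinds of quantitative results are available. Exponential splitting gives computable periods that are sufficient for stability [6,7]. Prescribed periodic protocols can also be analyzed away from the fast limit, where they sometimes outperform the averaged network [8,9]. We know of no earlier result that bounds from below the rate needed by an arbitrary signal to synchronize a large hyperring.

We obtain such a bound, with its sharp constant, for non-resonant couplings, which were studied for SL oscillators in Refs. [5,10]. For these couplings a phase wave of wavenumber $k$ decays on the averaged hyperring only at a rate of order $k^4$. Meanwhile the two hyperrings carry the wave back and forth. At $\nu$ switches per unit time, this motion produces a growth rate of order $k^2/\nu^2$. Since the longest wave has $k=2\pi/N$, the two effects balance when $\nu$ is of order $N$.

Theorem 1 shows that, under a positivity condition, no signal can avoid this balance at all phases of the cycle. The condition holds for both non-resonant examples of Ref. [5]. If the drift-free average is stable at all wavelengths, the periodic protocol of Ref. [5], with the duty cycle that cancels the drift, is asymptotically optimal among all signals. We then obtain the exact asymptotics of $\varepsilon^*$ and of its analogue for Markov switching. Theorem 2 concerns signals that only need to stabilize one known phase.

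Several tools are borrowed. The long-wave expansion is that of phase diffusion theory [11], and the effect of an oscillating drift is related to Taylor–Aris dispersion [12]. Storage functions come from the theory of dissipative systems [13]. The trade-off between the size of a sawtooth and its number of corners, including the cube-root law for weights, is familiar from quantization [14] and from models of microstructure [15]. What we add is an expansion that is uniform over all signals, and an average over the phase of the cycle that reduces stability to this trade-off.

## II. The general framework

Consider $N$ units $\mathbf x_\ell\in\mathbb R^n$, $\ell\in\mathbb Z/N\mathbb Z$, governed by

$$
\dot{\mathbf x}_\ell=\mathbf f(\mathbf x_\ell)+\sum_{j_1,\dots,j_d}\mathbf A_{\ell j_1\cdots j_d}(t)\,\big[\mathbf h(\mathbf x_{j_1},\dots,\mathbf x_{j_d})-\mathbf h(\mathbf x_\ell,\dots,\mathbf x_\ell)\big].\tag{1}
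$$

The functions $\mathbf f$ and $\mathbf h$ are smooth, and the coupling strength is absorbed in $\mathbf h$. The tensor $\mathbf A$ is nonnegative and symmetric in the tail indices $j_1,\dots,j_d$. The isolated unit has a limit cycle $\mathbf x_s$ whose nontrivial Floquet multipliers lie in the open unit disc. For every *phase* $t_0$, the state $\mathbf x_\ell=\mathbf x_s(t+t_0)$ solves Eq. (1). The linearization about it is [2,5]

$$
\delta\dot{\mathbf X}=\big[\mathbf I_N\otimes\mathbf J_0(t+t_0)+\mathbf L(t)\otimes\mathbf J_{\mathbf h}(t+t_0)\big]\delta\mathbf X .\tag{2}
$$

Here $\mathbf J_0$ and $\mathbf J_{\mathbf h}$ are the Jacobians of $\mathbf f$ and of $\mathbf x\mapsto\mathbf h(\mathbf x,\dots,\mathbf x)$ along the cycle. The Laplacian has zero row sums and off-diagonal entries $\mathbf L_{\ell j}=\sum_{j_2,\dots,j_d}\mathbf A_{\ell jj_2\cdots j_d}$.

A *hyperring* is given by a finite list of weighted sets $\{j_1,\dots,j_d\}$ of nonzero integer offsets, independent of $N$. Each set acts on every head $\ell$ through the tail $\{\ell+j_1,\dots,\ell+j_d\}$. We fix two hyperrings and take $N$ larger than twice the modulus of every offset. Their Laplacians are circulant, hence balanced: $(\mathbf L_iz)_\ell=\sum_jL^{(i)}_j(z_{\ell+j}-z_\ell)$. On the Fourier mode of wavenumber $k$ they have eigenvalues

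$$
\Lambda_i(k)=\sum_jL^{(i)}_j(e^{\mathrm ijk}-1)=\mathrm iv_ik-D_ik^2+O(k^3),\tag{3}
$$

where $v_i=\sum_jjL_j^{(i)}$ and $D_i=\frac12\sum_jj^2L_j^{(i)}$. We assume opposite drifts, $v_1>0>v_2$, and set

$$
\zeta=\frac{|v_2|}{v_1+|v_2|},\qquad V=\frac{2v_1|v_2|}{v_1+|v_2|},\qquad \bar D=\zeta D_1+(1-\zeta)D_2 .
$$

The duty cycle $\zeta$ cancels the drift, and $\bar\Lambda=\zeta\Lambda_1+(1-\zeta)\Lambda_2$ is the spectrum of the *drift-free average*. The size enters through $k_N=2\pi/N$ and the Péclet number

$$
\mathrm{Pe}=\frac{V}{\bar Dk_N}=\frac{VN}{2\pi\bar D}.
$$

A *switching signal* is a piecewise constant function $u:[0,\infty)\to\{0,1\}$ with a finite number $\mathcal N(t)$ of jumps in each interval $[0,t]$. It selects $\mathbf L(t)=u\mathbf L_1+(1-u)\mathbf L_2$. Its *rate* is

$$
\nu(u)=\liminf_{t\to\infty}\mathcal N(t)/t .
$$

By Floquet's theorem there is a smooth real periodic change of variables, of some period $\tau$, that brings mode $k$ of Eq. (2) to the form

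$$
\dot{\boldsymbol\rho}=-\mathbf K\boldsymbol\rho+\Lambda(\mathbf E\boldsymbol\rho+\mathbf p\,\theta),\qquad
\dot\theta=\Lambda(b\,\theta-\mathbf q^\top\boldsymbol\rho),\tag{4}
$$

with $\Lambda=u\Lambda_1(k)+(1-u)\Lambda_2(k)$. The matrix $\mathbf K$ is constant, and $\mathbf K+\mathbf K^\top\ge2\kappa\mathbf I$ for some $\kappa>0$. The real coefficients $\mathbf E,\mathbf p,\mathbf q,b$ are smooth, $\tau$-periodic, and evaluated at $t+t_0$.

Let $\boldsymbol\Phi(t)$ be the propagator of Eq. (4), and let

$$
\chi(k,t_0)=\limsup_{t\to\infty}\frac1t\log\|\boldsymbol\Phi(t)\| .
$$

A signal *synchronizes at phase $t_0$* if $\chi(jk_N,t_0)<0$ for $1\le j\le N/2$; the remaining transverse modes are complex conjugates of these. It *synchronizes* if it does so at every phase. This is the natural requirement for a schedule that does not observe the oscillators. Stability is understood in this linear sense throughout.

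We compare four thresholds.

- $\nu_{\min}$ is the infimum of the rates of all signals that synchronize.
- $\nu_{\rm lock}$ is the infimum of the rates of all signals that synchronize at phase $0$.
- $\nu_{\rm per}$ is the infimum of those $\nu_0$ such that the periodic signal synchronizes for every $\nu>\nu_0$. This signal has period $2/\nu$ and equals $1$ on the first fraction $\zeta$ of each period. In Ref. [5] the period is written $\varepsilon T$, so the corresponding threshold is $\varepsilon^*=2/(T\nu_{\rm per})$.
- $\nu_{\rm Mar}$ is defined in the same way for almost sure synchronization by the Markov signal. This is the stationary chain that leaves state $1$ at rate $\nu/(2\zeta)$ and state $0$ at rate $\nu/(2-2\zeta)$. It has mean $\zeta$ and switching rate $\nu$.

Write $\langle g\rangle_t=t^{-1}\int_0^tg$ and $\langle g\rangle=\limsup_{t\to\infty}\langle g\rangle_t$. The oscillator enters our results through the *memory kernel* and its cosine transform,

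$$
C(s)=\frac1\tau\int_0^\tau\mathbf q(t)^\top e^{-\mathbf Ks}\mathbf p(t-s)\,dt,\qquad
\hat C(\xi)=\int_0^\infty C(s)\cos(\xi s)\,ds .\tag{5}
$$

Set

$$
m=\hat C(0),\qquad c_0=C(0),\qquad c_1=-C'(0).
$$

Two integrations by parts give $\xi^2\hat C(\xi)\to c_1$ as $|\xi|\to\infty$. Differentiating Eq. (5) gives $c_1=\langle W\rangle$, where

$$
W=\mathbf q^\top\mathbf K\mathbf p+\tfrac12(\mathbf q^\top\dot{\mathbf p}-\dot{\mathbf q}^\top\mathbf p).\tag{6}
$$

The MSF $\mathcal M(\Lambda)$ is the exponent of Eq. (4) for constant $\Lambda$. Near the origin (Appendix A),

$$
\mathcal M(\Lambda)=\operatorname{Re}\big(\langle b\rangle\Lambda-m\Lambda^2\big)+O(|\Lambda|^3).\tag{7}
$$

**We assume from now on that the coupling is non-resonant, meaning $\langle b\rangle=0$.** Section III shows that this includes the non-resonant SL models. It also holds whenever $\mathbf f$ is odd, the cycle changes sign after half a period, and $\mathbf h$ is even, as a three-body product is. Indeed, a shift by half a period then gives $\mathcal M(-\Lambda)=\mathcal M(\Lambda)$.

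We use two further hypotheses, which are stated whenever they are needed.

**(H1)** $\hat C(\xi)>0$ for all real $\xi$, and $c_1>0$.

**(H2)** $m>0$, and $\mathcal M(\bar\Lambda(k))<0$ for $0<k\le\pi$.

Hypothesis (H1) concerns the single oscillator only. It implies $m>0$ and, by Fourier inversion, $c_0>0$. Hypothesis (H2) says that the drift-free average is stable at all wavelengths. When $m>0$, Eq. (7) shows that any fixed mixture with nonzero drift is unstable for large $N$. In particular, this applies to the two hyperrings themselves.

The proofs rest on four lemmas. To state them, we also allow *relaxed signals*, i.e., measurable functions $u$ with values in $[0,1]$. Put

$$
v=uv_1+(1-u)v_2=(v_1-v_2)(u-\zeta),\qquad D=uD_1+(1-u)D_2 .
$$

Define $X$ and $\mathbf y$, with zero initial data, and then $F_2$ and $\Gamma$, by

$$
\dot X=-X+u-\zeta,\qquad \dot{\mathbf y}=-\mathbf K\mathbf y+\mathbf pv,\qquad F_2=v\,\mathbf q^\top\mathbf y-Db,\qquad\Gamma=\langle F_2\rangle .\tag{8}
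$$

Note that $|X|\le1$. A tilde marks the same quantities for a second signal $\tilde u$.

**Lemma 1.** *There are $k_0\in(0,\pi)$ and $M>0$ such that, for all relaxed signals $u,\tilde u$, all phases, all $t\ge1$ and all $0<k\le k_0$,*

$$
\Big|\frac1t\log\|\boldsymbol\Phi(t)\|-k^2\langle F_2\rangle_t+m\bar D^2k^4\Big|\le M\Big(k^4\langle|X|\rangle_t+k^6+\frac1t\Big),\tag{9}
$$

$$
\big|\langle F_2\rangle_t-\langle\tilde F_2\rangle_t\big|\le M\Big(\langle|X-\tilde X|\rangle_t+\frac1t\Big).\tag{10}
$$

*Under (H2), one can choose $k_0$ and $\delta_0>0$ so that $M(\delta_0+k_0^2)\le m\bar D^2/2$, and so that $\langle|X|\rangle\le\delta_0$ implies $\chi(k,t_0)\le-\delta_0$ for all $k\in[k_0,\pi]$ and all $t_0$.*

The proof is in Appendix A. The lemma yields a stability test in terms of

$$
\Gamma_N=m\bar D^2k_N^2=mV^2/\mathrm{Pe}^2 .
$$

Assume (H2) and fix $\eta\in(0,1)$. If $N$ is large enough and $\langle|X|\rangle$ is small enough, with bounds independent of the signal and the phase, then

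$$
\begin{aligned}
\Gamma\le(1-\eta)\Gamma_N&\ \Longrightarrow\ u\text{ synchronizes at the given phase},\\
\Gamma\ge(1+\eta)\Gamma_N&\ \Longrightarrow\ u\text{ does not}.
\end{aligned}\tag{11}
$$

For the mode $k_N$, both claims follow directly from Eq. (9). In the first case the other modes also decay. For $2k_N\le k\le k_0$ we have $\chi/k^2\le\Gamma-m\bar D^2k^2/2\le\Gamma-2\Gamma_N<0$, and for $k\ge k_0$ the last part of the lemma applies.

The next lemma, proved in Appendix B, says that keeping $\mathbf y$ small requires many switches.

**Lemma 2.** *Let $\mathbf K$ be any constant real matrix. Let $\mathbf p\not\equiv0$ and $\mathbf S=\mathbf S^\top>0$ be smooth and $\tau$-periodic. For every $\eta>0$ there is $\mathcal E_0>0$ with the following property. If $0<\mathcal E\le\mathcal E_0$, $u$ is a switching signal, and a solution of $\dot{\mathbf y}=-\mathbf K\mathbf y+\mathbf pv$ satisfies $\langle\mathbf y^\top\mathbf S\mathbf y\rangle\le\mathcal E$, then*

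$$
\nu(u)\ge(1-\eta)\,V\sqrt{\frac{\langle(\mathbf p^\top\mathbf S\mathbf p)^{1/3}\rangle^3}{12\,\mathcal E}} .
$$

For the matching upper bounds we need $\Gamma$ for explicit signals. Let $U$ be the $1$-periodic extension of the indicator of $[0,\zeta)$. Given a smooth positive $\tau$-periodic function $\varphi$ of mean one, put $\Theta(t)=\frac\nu2\int_0^t\varphi$. The signal $U(\Theta(t))$ has rate $\nu$, and $\varphi\equiv1$ gives the periodic signal.

**Lemma 3.** *As $\nu\to\infty$, uniformly in the phase, the signal $U(\Theta)$ satisfies*

$$
\Gamma=\frac{V^2}{12\nu^2}\Big\langle\frac W{\varphi^2}\Big\rangle+O(\nu^{-3}),\qquad\langle|X|\rangle=O(\nu^{-1}).\tag{12}
$$

*The Markov signal satisfies, almost surely at all phases and with deterministic constants,*

$$
\Gamma=\frac{c_0V^2}{2\nu}+O(\nu^{-2}),\qquad\langle|X|\rangle=O(\nu^{-1/2}).\tag{13}
$$

This is proved in Appendix C. The last lemma turns a relaxed signal into a switching signal.

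**Lemma 4.** *Assume (H2). Let $g$ be bounded and measurable, and let $\mathcal T$ be a set of phases. Suppose that $\tilde u=\zeta+\epsilon g$ satisfies $\sup_{t_0\in\mathcal T}\tilde\Gamma<0$ for all small $\epsilon>0$. Then there are $a>0$ and a switching signal of finite rate such that $\chi(k,t_0)\le-ak^2$ for $0<k\le\pi$ and $t_0\in\mathcal T$. The signal can be chosen periodic if $g$ is periodic.*

*Proof.* Fix a small $\epsilon$ with $0\le\tilde u\le1$ and $\epsilon\sup|g|\le\delta_0/2$, so that $|\tilde X|\le\delta_0/2$. Cut the time axis into cells of length $l$, where $l$ divides the period of $g$ if there is one. On each cell let $u=1$ for a time equal to the integral of $\tilde u$ over the cell, and $u=0$ afterwards.

The primitive of $u-\tilde u$ is bounded by $l$, hence $|X-\tilde X|\le2l$. For small $l$ we thus have $|X|\le\delta_0$ and, by Eq. (10), $\sup_{\mathcal T}\Gamma<0$. Lemma 1 gives $\chi\le\Gamma k^2$ for $k\le k_0$ and $\chi\le-\delta_0$ for $k\ge k_0$. ∎

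We can now state the main result.

**Theorem 1.** *Let the coupling be non-resonant. Under (H1), put*

$$
\nu_N=\sqrt{\frac{c_1}{12m}}\;\mathrm{Pe}=\sqrt{\frac{c_1}{12m}}\;\frac{V}{2\pi\bar D}\,N .
$$

*(a) Assume (H1) and fix $\eta>0$. For all large $N$, every switching signal with $\nu(u)\le(1-\eta)\nu_N$ has $\chi(k_N,t_0)>0$ on a set of phases of positive measure.*

*(b) Assume (H1) and (H2). Then, as $N\to\infty$,*

$$
\nu_{\min}\sim\nu_{\rm per}\sim\nu_N,\qquad \nu_{\rm Mar}\sim\frac{c_0}{2m}\,\mathrm{Pe}^2 .
$$

*(c) Assume (H2), and suppose that $\hat C(\xi)<0$ for some $\xi$. Then a single switching signal of finite rate synchronizes for every $N$.*

*Proof.* (a) Suppose that $\chi(k_N,t_0)\le0$ for almost every $t_0$. We average $F_2(t)$ over $t_0\in[0,\tau]$. The term $Db$ disappears because $\langle b\rangle=0$, and the other term becomes $v(t)\int_0^tC(t-s)v(s)\,ds$. By Plancherel's theorem, the phase average of $\langle F_2\rangle_t$ is therefore

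$$
\mathcal Q_t=\frac1{2\pi t}\int_{\mathbb R}\hat C(\xi)\,|\hat v_t(\xi)|^2d\xi ,
$$

where $\hat v_t$ is the Fourier transform of $v\,1_{[0,t]}$. The functions $t^{-1}\log\|\boldsymbol\Phi(t)\|$ are uniformly bounded, so Fatou's lemma and Eq. (9) give

$$
\limsup_{t\to\infty}\mathcal Q_t\le\Gamma_N+Mk_N^2\big(\langle|X|\rangle+k_N^2\big).\tag{14}
$$

For $\lambda>0$, let $Y_\lambda$ solve $\dot Y_\lambda=-\lambda Y_\lambda+v$ with $Y_\lambda(0)=0$. Plancherel's theorem also gives

$$
\frac1{2\pi t}\int_{\mathbb R}\frac{|\hat v_t(\xi)|^2}{\lambda^2+\xi^2}\,d\xi\ge\langle Y_\lambda^2\rangle_t .\tag{15}
$$

By (H1), $\hat C(\xi)$ is at least a positive multiple of $1/(1+\xi^2)$. Since $Y_1=(v_1-v_2)X$ and $|X|\le1$, Eqs. (14) and (15) imply $\langle X^2\rangle=O(k_N^2)$. The right-hand side of Eq. (14) is therefore $(1+O(k_N))\Gamma_N$, uniformly over the signals considered.

Now fix $\eta'\in(0,1)$. We can choose $\lambda$ so that

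$$
\hat C(\xi)\ge\frac{(1-\eta')c_1}{\lambda^2+\xi^2}\qquad\text{for all }\xi .
$$

Indeed, this holds for every $\lambda$ outside a fixed compact interval, because $\xi^2\hat C\to c_1$. On that interval it holds for large $\lambda$, because $\hat C>0$. Hence

$$
(1-\eta')c_1\langle Y_\lambda^2\rangle\le(1+O(k_N))\Gamma_N .
$$

Lemma 2 with the scalars $\mathbf K=\lambda$, $\mathbf p=1$ and $\mathbf S=(1-\eta')c_1$ yields $\nu(u)\ge(1-o(1))\sqrt{1-\eta'}\,\nu_N$. For small $\eta'$ and large $N$, this exceeds $(1-\eta)\nu_N$.

(b) For the periodic signal, Eq. (12) and $\langle W\rangle=c_1$ give

$$
\Gamma/\Gamma_N=(\nu_N/\nu)^2\,(1+O(1/\nu)).
$$

By the test (11), for large $N$ this signal synchronizes for all $\nu\ge(1+\eta)\nu_N$. Thus $\nu_{\min}\le\nu_{\rm per}\le(1+o(1))\nu_N$, and part (a) gives the reverse bound. For the Markov signal, Eq. (13) gives

$$
\Gamma/\Gamma_N=\frac{c_0\,\mathrm{Pe}^2}{2m\nu}\,(1+O(1/\nu)),
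$$

and we apply both halves of the test.

(c) By continuity we may assume that $\xi\tau/2\pi$ is irrational. A $\tau$-periodic function multiplied by a harmonic of frequency $\xi$ or $2\xi$ then has zero mean. For $\tilde u=\zeta+\epsilon\cos\xi t$, it follows that

$$
\tilde\Gamma=\tfrac12\epsilon^2(v_1-v_2)^2\hat C(\xi)<0
$$

at every phase. Lemma 4 concludes the proof. ∎

Multiplying $\mathbf h$ by a positive constant multiplies $C$ by its square and leaves $\nu_N$ unchanged. Stronger coupling therefore cannot lower the asymptotic bound. Part (c) shows that the positivity condition cannot be dropped.

The order $N$ in part (a) also holds for switching among any finite family of hyperrings with nonzero drifts. In that setting the first step of Appendix A still gives Eq. (9) with an error $O(k^4+1/t)$, hence $\langle Y_1^2\rangle=O(k_N^2)$. The proof of Lemma 2 then applies with $\min_i|v_i|$ in place of $V$.

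The proof of part (a) uses all phases. A signal timed to one particular phase may escape the bound, and the next theorem gives conditions on both sides.

**Theorem 2.** *Let the coupling be non-resonant and assume (H2).*

*(a) Suppose that $(D_1-D_2)b\not\equiv0$, or that $\mathbf q^\top\mathbf p<0$ at some time. Then there are $a>0$ and a periodic switching signal with $\chi(k,0)\le-ak^2$ for $0<k\le\pi$. In particular, $\nu_{\rm lock}$ is bounded in $N$.*

*(b) Suppose that $D_1=D_2$, that $\mathbf p\ne0$ almost everywhere, and that a smooth symmetric $\tau$-periodic matrix $\boldsymbol\Pi$ satisfies*

$$
\boldsymbol\Pi\mathbf p=\mathbf q,\qquad\mathbf S:=\tfrac12\big(\boldsymbol\Pi\mathbf K+\mathbf K^\top\boldsymbol\Pi-\dot{\boldsymbol\Pi}\big)>0 .
$$

*Then $W\ge0$ and, as $N\to\infty$,*

$$
\nu_{\rm lock}\sim\sqrt{\frac{\langle W^{1/3}\rangle^3}{12m}}\;\mathrm{Pe}.
$$

*Proof.* (a) If $g=(D_1-D_2)b$ is not identically zero, then $\tilde u=\zeta+\epsilon g$ has $\tilde\Gamma=-\epsilon\langle g^2\rangle+O(\epsilon^2)$ at phase $0$, and Lemma 4 applies.

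Otherwise $Db$ has zero mean for every signal. Choose a short interval $I\subset(0,\infty)$ such that $\mathbf q(t)^\top e^{-\mathbf K(t-s)}\mathbf p(s)<0$ for all $s\le t$ in $I$. Let $g$ be the indicator of $I$, repeated with period $j\tau$. Then

$$
\frac{j\tau\,\tilde\Gamma}{\epsilon^2(v_1-v_2)^2}=\iint_{s,t\in I,\ s<t}\mathbf q(t)^\top e^{-\mathbf K(t-s)}\mathbf p(s)\,ds\,dt+O(e^{-\kappa j\tau}).
$$

This is negative for a large integer $j$, and Lemma 4 applies again.

(b) Differentiating $\boldsymbol\Pi\mathbf p=\mathbf q$ and comparing with Eq. (6) gives $W=\mathbf p^\top\mathbf S\mathbf p$. Moreover,

$$
v\,\mathbf q^\top\mathbf y=(\dot{\mathbf y}+\mathbf K\mathbf y)^\top\boldsymbol\Pi\mathbf y=\frac12\frac d{dt}(\mathbf y^\top\boldsymbol\Pi\mathbf y)+\mathbf y^\top\mathbf S\mathbf y .
$$

Since $D$ is constant and $\mathbf y$ is bounded, $\Gamma=\langle\mathbf y^\top\mathbf S\mathbf y\rangle$.

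Let $u$ synchronize at phase $0$. Equation (9) gives $\Gamma=O(k_N^2)$, so $\langle|\mathbf y|\rangle=O(k_N)$. For $\epsilon>0$ put $\mathbf g=\mathbf p/(|\mathbf p|^2+\epsilon)$. The function $Y=Y_1-\mathbf g^\top\mathbf y$ satisfies

$$
\dot Y=-Y+(\mathbf K^\top\mathbf g-\dot{\mathbf g}-\mathbf g)^\top\mathbf y+\frac{\epsilon v}{|\mathbf p|^2+\epsilon}.
$$

Consequently, for a constant $M_\epsilon$ independent of $u$ and $N$,

$$
(v_1-v_2)\langle|X|\rangle\le M_\epsilon k_N+\max_i|v_i|\Big\langle\frac\epsilon{|\mathbf p|^2+\epsilon}\Big\rangle .
$$

The last term tends to zero with $\epsilon$, by dominated convergence. Hence $\langle|X|\rangle\to0$ as $N\to\infty$, uniformly over such signals. Equation (9) now gives $\Gamma\le(1+o(1))\Gamma_N$, and Lemma 2 proves the lower bound.

For the upper bound, use the signal $U(\Theta)$ with $\varphi$ proportional to $(W+\epsilon)^{1/3}$. Then $\langle W/\varphi^2\rangle\le\langle(W+\epsilon)^{1/3}\rangle^3$. Apply Eq. (12) and the test (11), and let $\epsilon\to0$. ∎

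In case (a), all transverse perturbations at phase $0$ decay at a rate at least of order $N^{-2}$. On the averaged hyperring, the slowest one decays at a rate of order $N^{-4}$.

## III. Application to Stuart–Landau oscillators

### A. The model

Take $\mathbf f(w)=\sigma w-\beta|w|^2w$ on $\mathbb C$, with $\sigma_\Re,\beta_\Re>0$, and the monomial coupling

$$
\mathbf h=\mu\prod_{s=1}^dw_{j_s}^{a_s}\bar w_{j_s}^{a'_s},\qquad\alpha=\sum_s(a_s+a_s'),\qquad\gamma=\sum_s(a_s-a_s').
$$

The exponents are nonnegative integers and $\mu\ne0$ is complex. The cycle is $Re^{\mathrm i\omega t}$, where $R^2=\sigma_\Re/\beta_\Re$, $c=\beta_\Im/\beta_\Re$ and $\omega=\sigma_\Im-c\sigma_\Re$. We assume that $\omega\ne0$ and that the phase exponent satisfies $\gamma\ge2$. Set

$$
\kappa=2\sigma_\Re,\qquad\Omega=(\gamma-1)\omega,\qquad G=|\mu|R^{\alpha-1},\qquad\psi=\Omega t+\arg\mu .
$$

In the variables $w=R(1+\rho)e^{\mathrm i(\omega t+\phi)}$, the Jacobians are [5,10]

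$$
\mathbf J_0=\begin{pmatrix}-\kappa&0\\-c\kappa&0\end{pmatrix},\qquad
\mathbf J_{\mathbf h}=G\begin{pmatrix}\alpha\cos\psi&-\gamma\sin\psi\\\alpha\sin\psi&\gamma\cos\psi\end{pmatrix}.\tag{16}
$$

The substitution $\theta=\phi-c\rho$ gives Eq. (4) with $\mathbf K=\kappa$ and

$$
p=-G\gamma\sin\psi,\qquad q=-G(A\sin\psi-B\cos\psi),\qquad b=G\gamma(\cos\psi+c\sin\psi),
$$

where

$$
A=\alpha+c^2\gamma,\qquad B=c(\alpha-\gamma).
$$

Thus $\langle b\rangle=0$, and $C(s)=\frac12G^2\gamma\,e^{-\kappa s}(A\cos\Omega s+B\sin\Omega s)$. Its transform is

$$
\hat C(\xi)=\frac{G^2\gamma}2\,\frac{(\kappa^2+\Omega^2)(\kappa A+B\Omega)+\xi^2(\kappa A-B\Omega)}{|(\kappa+\mathrm i\Omega)^2+\xi^2|^2}.\tag{17}
$$

Hence (H1) holds exactly when $|B\Omega|<\kappa A$.

### B. Switching thresholds on directed hyperrings

**Corollary.** *Consider the SL model above, with $\gamma\ge2$ and $\omega\neq0$.*

*(a) If $|B\Omega|<\kappa A$, then $\nu_{\min}\ge(1-o(1))\nu_N$, where*

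$$
\nu_N=\sqrt{\frac{(\kappa^2+\Omega^2)(\kappa A-B\Omega)}{12(\kappa A+B\Omega)}}\;\mathrm{Pe}.
$$

*If (H2) also holds, then $\nu_{\min}\sim\nu_{\rm per}\sim\nu_N$ and*

$$
\nu_{\rm Mar}\sim\frac{A(\kappa^2+\Omega^2)}{2(\kappa A+B\Omega)}\,\mathrm{Pe}^2 .
$$

*(b) If $B\Omega>\kappa A$ and (H2) holds, then $\nu_{\min}$ is bounded in $N$.*

*(c) Under (H2), $\nu_{\rm lock}$ is unbounded if and only if $D_1=D_2$ and $B=0$. In that case*

$$
\frac{\nu_{\rm lock}}{\nu_{\rm per}}\longrightarrow\sqrt2\,\big\langle|\sin\psi|^{2/3}\big\rangle^{3/2}=0.8517\ldots
$$

*Proof.* Parts (a) and (b) follow from Theorem 1 and Eq. (17). For (c), note that $b\not\equiv0$, and that $qp$ changes sign at $\psi=0$ when $B\ne0$. Theorem 2(a) therefore applies unless $D_1=D_2$ and $B=0$. In the remaining case, Theorem 2(b) applies with $\Pi=A/\gamma$ and $S=\kappa A/\gamma$, and $W=2c_1\sin^2\psi$. ∎

Hypothesis (H2) forces $B\Omega>-\kappa A$. Under (H2), parts (a) and (b) thus leave out only the borderline $B\Omega=\kappa A$.

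We now give two situations in which (H2) holds. In both, $\bar\Lambda(k)$ is real and negative on $(0,\pi]$. This is the case, for instance, when the two hyperrings are mirror images and their offsets have greatest common divisor one.

First, suppose that $\kappa A+B\Omega>0$. For fixed $\arg\mu$, the MSF depends on $|\mu|$ and $\Lambda$ only through their product. Equation (7) then gives (H2) for all small $|\mu|$.

Second, suppose that $c=0$ and $\alpha=\gamma$. Then $m>0$, and (H2) holds for every $\mu\neq0$. To see this, take a real $\Lambda\ne0$ and remove the periodic scalar factor $\exp(\Lambda G\gamma\int\cos\psi\,dt)$. Equation (16) becomes

$$
\dot\rho=-\kappa\rho-\Lambda G\gamma\,\phi\sin\psi,\qquad\dot\phi=\Lambda G\gamma\,\rho\sin\psi .
$$

Hence $\frac d{dt}(\rho^2+\phi^2)=-2\kappa\rho^2$. A solution with $\rho\equiv0$ over a period must vanish, so the monodromy matrix is a strict contraction.

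### C. Examples

Take the three-body coupling $\mathbf h=\mu w_{j_1}w_{j_2}$ with $\sigma=1+2\mathrm i$ and $\beta=1$. Let the tail of node $\ell$ be $\{\ell+1,\ell+2\}$ in the first hyperring and $\{\ell-1,\ell-2\}$ in the second, with unit weights. Then $V=3$, $\bar D=5/2$, $\kappa=\Omega=2$ and $B=0$. Both hypotheses hold for every $\mu\ne0$, and

$$
\nu_{\min}\sim\nu_{\rm per}\sim\frac{\sqrt6}{5\pi}N,\qquad
\varepsilon^*T\sim\frac{10\pi}{\sqrt6\,N},\qquad
\nu_{\rm Mar}\sim\frac{18}{25\pi^2}N^2 .
$$

Even a signal that knows the phase needs asymptotically $0.8517\ldots$ times the periodic rate.

The lower bound does not require (H2), so it applies directly to the two non-resonant examples of Ref. [5]. We extend their structures to all $N$ with the same offsets and weights.

| Example in Ref. [5] | $(\kappa,\Omega,A,B)$ | $(v_1,v_2)$ | $(D_1,D_2)$ | Bound for large $N$ |
|---|---|---|---|---|
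| Rings, coupling $w_j^5$ | $(2,-8,25,0)$ | $(17.5,-8.3)$ | $(9.25,4.98)$ | $\nu_{\min}\ge0.67N$ |
| Hyperrings, coupling $w_{j_1}^2\bar w_{j_1}w_{j_2}$ | $(1,1.5,6,2)$ | $(2.7,-3.6)$ | $(2.75,5.5)$ | $\nu_{\min}\ge0.037N$ |

We have not verified (H2) at the coupling strengths used there, so for these two examples we claim only the lower bound.

## IV. Conclusion

For two hyperrings of opposite drift with a non-resonant coupling that satisfies (H1) and (H2), we have determined how far fast-switching synchronization can be pushed. The critical period decreases like $1/N$, with an explicit constant. No irregular schedule that works at all phases improves this constant, and neither does a stronger coupling. Markov switching is worse by a factor of order $N$. Knowledge of the phase can remove the dependence on $N$, and for the SL models considered here we have identified exactly when it does.

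These results concern linear stability and use the common Fourier basis of the hyperrings. We have not treated balanced hypergraphs without a common eigenbasis, the size of the basin of attraction, or the borderline case in which $\hat C\ge0$ but (H1) fails.

## Appendix A: Proof of Lemma 1

All constants in this appendix are independent of the signal, the phase and the time.

**Step 1: expansion in $k$.** We allow complex $k$ with $|k|\le k_1$, where $k_1$ is small. Consider the Riccati equation for $\mathbf r=\boldsymbol\rho/\theta$,

$$
\dot{\mathbf r}=-\mathbf K\mathbf r+\Lambda\mathbf R(t,\mathbf r),\qquad\mathbf R=\mathbf p+\mathbf E\mathbf r-(b-\mathbf q^\top\mathbf r)\mathbf r,\qquad\mathbf r(0)=0 .
$$

Since $\Lambda=O(k)$, we can choose $k_1$ so that $\Lambda\mathbf R$ has norm and Lipschitz constant at most $\kappa/4$ on the unit ball. The solution then stays in that ball for all time, and it is holomorphic in $k$. Put $F=\Lambda(b-\mathbf q^\top\mathbf r)$.

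For any solution of Eq. (4), the variable $\boldsymbol\rho'=\boldsymbol\rho-\mathbf r\theta$ gives the triangular system

$$
\dot{\boldsymbol\rho}'=\big[-\mathbf K+\Lambda(\mathbf E+\mathbf r\mathbf q^\top)\big]\boldsymbol\rho',\qquad\dot\theta=F\theta-\Lambda\mathbf q^\top\boldsymbol\rho' .
$$

After reducing $k_1$, we have $|F|\le\kappa/4$ and $|\boldsymbol\rho'(t)|\le e^{-3\kappa t/4}|\boldsymbol\rho'(0)|$. By variation of constants, every solution with initial norm one is $O(\exp\operatorname{Re}\int_0^tF)$. The solution with $\boldsymbol\rho'(0)=0$ and $\theta(0)=1$ attains this order. Therefore

$$
\log\|\boldsymbol\Phi(t)\|=\operatorname{Re}\int_0^tF\,ds+O(1).\tag{A1}
$$

Write $F=\sum_{j\ge1}F_j(t)k^j$. Cauchy's estimates give $|F_j|\le\kappa k_1^{-j}/4$. The identity $\overline{\Lambda(t,k)}=\Lambda(t,-\bar k)$ passes to $F$, so $F_j$ is real for even $j$ and imaginary for odd $j$. For real $k$ with $|k|\le k_1/2$, it follows that

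$$
\operatorname{Re}F=k^2F_2+k^4F_4+O(k^6).\tag{A2}
$$

Since $\mathbf r=\mathrm ik\mathbf y+O(k^2)$, the coefficient $F_2$ is the function defined in Eq. (8).

**Step 2: comparison of two signals.** Put $\Delta=\Lambda_1-\Lambda_2$ and $Y=X-\tilde X$, so that $\Lambda-\tilde\Lambda=\Delta(\dot Y+Y)$. The function $\tilde{\mathbf R}(t)=\mathbf R(t,\tilde{\mathbf r}(t))$ is bounded and has a bounded derivative. Hence $\mathbf e=\mathbf r-\tilde{\mathbf r}-\Delta Y\tilde{\mathbf R}$ satisfies $\mathbf e(0)=0$ and

$$
\dot{\mathbf e}=-\mathbf K\mathbf e+\Lambda\big[\mathbf R(t,\mathbf r)-\mathbf R(t,\tilde{\mathbf r})\big]+O(|Y|).
$$

It follows that $\frac d{dt}|\mathbf e|\le-\frac34\kappa|\mathbf e|+O(|Y|)$ almost everywhere. Integration gives $\int_0^t|\mathbf r-\tilde{\mathbf r}|=O(\int_0^t|Y|)$.

Next,

$$
F-\tilde F=\Delta(\dot Y+Y)(b-\mathbf q^\top\tilde{\mathbf r})-\Lambda\mathbf q^\top(\mathbf r-\tilde{\mathbf r}).
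$$

Integrating the term in $\dot Y$ by parts gives

$$
\int_0^t(F-\tilde F)\,ds=O\Big(1+\int_0^t|X-\tilde X|\,ds\Big)\tag{A3}
$$

uniformly for $|k|\le k_1$. By Cauchy's formula, the same bound holds for the coefficients of $k^2$ and $k^4$. The coefficient of $k^2$ gives Eq. (10).

For a small constant $\Lambda$, we have $\mathbf r=\Lambda\mathbf r_1+O(|\Lambda|^2)$ with $\mathbf r_1(t)=\int_0^te^{-\mathbf Ks}\mathbf p(t-s)\,ds$. Thus

$$
F=\Lambda b-\Lambda^2\mathbf q^\top\mathbf r_1+O(|\Lambda|^3),\qquad\int_0^t\mathbf q^\top\mathbf r_1\,ds=mt+O(1).
$$

This proves Eq. (7).

Now take $\tilde u\equiv\zeta$, for which $\tilde X=0$ and $\tilde\Lambda=-\bar Dk^2+O(k^3)$. Then $\tilde F_4$ equals $-\bar D^2\mathbf q^\top\mathbf r_1$ plus a constant multiple of $b$. Since $\langle b\rangle=0$, we get $\int_0^t\tilde F_4=-m\bar D^2t+O(1)$. Combining this with Eqs. (A1)–(A3) proves Eq. (9).

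**Step 3: short waves.** Assume (H2), and reduce $k_0$ so that $Mk_0^2\le m\bar D^2/4$. Let $\boldsymbol\Psi_k(s,t)$ be the propagator of Eq. (4) with $\Lambda=\bar\Lambda(k)$. For each $k\in[k_0,\pi]$, some power of the monodromy matrix has norm less than one, and this persists for nearby $k$. By compactness, $\boldsymbol\Psi_k(s,t)$ decays exponentially in $s-t$, uniformly in $k$ and in the phase. The matrix

$$
\mathbf H(t)=\int_t^\infty\boldsymbol\Psi_k(s,t)^*\boldsymbol\Psi_k(s,t)\,ds,
$$

its inverse and its derivative are therefore uniformly bounded.

Let $\mathbf J$ be the matrix that multiplies $\Lambda$ in Eq. (4), and let $\mathbf z$ be a nonzero solution for the signal $u$. Then

$$
\frac d{dt}\log(\mathbf z^*\mathbf H\mathbf z)=-\frac{|\mathbf z|^2}{\mathbf z^*\mathbf H\mathbf z}+(\dot X+X)\,\frac{2\operatorname{Re}(\Delta\,\mathbf z^*\mathbf H\mathbf J\mathbf z)}{\mathbf z^*\mathbf H\mathbf z}.
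$$

The first term is at most a negative constant. The last fraction and its derivative are uniformly bounded. Integration by parts therefore gives $\chi\le-a+M'\langle|X|\rangle$ with constants $a,M'>0$. A small enough $\delta_0$ has both required properties. ∎

## Appendix B: Proof of Lemma 2

In this appendix $W$ denotes $\mathbf p^\top\mathbf S\mathbf p$. Choose a smooth $\tau$-periodic cutoff $0\le\varpi\le1$ with support in $\{W>0\}$. The mean $I=\langle\varpi W^{1/3}\rangle>0$ can be made as close to $\langle W^{1/3}\rangle$ as we wish. For a parameter $a>0$, define

$$
s(t)=\frac{\mathbf p^\top\mathbf S\mathbf y}{aW^{2/3}}\quad\text{on }\{W>0\},\qquad H(s)=\int_0^s\max(1-r^2,0)\,dr .
$$

Then $|H|\le2/3$, $0\le H'\le1$ and $s^2\ge1-H'(s)$. The Cauchy–Schwarz inequality gives $\mathbf y^\top\mathbf S\mathbf y\ge a^2W^{1/3}s^2$ on $\{W>0\}$. Hence, at all times,

$$
\mathbf y^\top\mathbf S\mathbf y\ge a^2\varpi W^{1/3}-a^2\varpi W^{1/3}H'(s),\tag{B1}
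$$

where products with $\varpi$ are set to zero outside its support.

On that support, $\dot s=W^{1/3}v/a+O(|\mathbf y|/a)$. Since $v$ takes only the nonzero values $v_1$ and $v_2$, we obtain

$$
a^2\varpi W^{1/3}H'(s)=\frac{a^3}v\,\frac d{dt}\big[\varpi H(s)\big]+O(a^3+a^2|\mathbf y|).\tag{B2}
$$

On an interval where $v=v_i$, the first term on the right has integral at most $4a^3/(3|v_i|)$. The two kinds of interval alternate, so $[0,t]$ contains at most $\mathcal N(t)/2+1$ of each kind. Moreover, $1/v_1+1/|v_2|=2/V$ and $\langle|\mathbf y|\rangle=O(\sqrt{\mathcal E})$.

We may assume that $\nu(u)$ is finite. Average Eq. (B1) over $[0,t]$, use Eq. (B2), and let $t\to\infty$ along a sequence on which $\mathcal N(t)/t\to\nu(u)$. This gives

$$
\mathcal E\ge a^2I-\frac{4a^3}{3V}\,\nu(u)-O\big(a^3+a^2\sqrt{\mathcal E}\big).
$$

The choice $a^2=3\mathcal E/I$ yields

$$
\nu(u)\ge V\sqrt{\frac{I^3}{12\,\mathcal E}}-O(1).
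$$

The error depends on the cutoff but not on $u$ or $\mathcal E$. Choosing first $\varpi$ and then $\mathcal E_0$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

**The signal $U(\Theta)$.** Let $\Upsilon$ be a bounded $1$-periodic function of zero mean, and let $\Upsilon_1$ be its primitive of zero mean. For smooth $g$,

$$
\Upsilon(\Theta)\,g=\frac2\nu\,\frac d{dt}\Big[\Upsilon_1(\Theta)\frac g\varphi\Big]-\frac2\nu\,\Upsilon_1(\Theta)\,\frac d{dt}\Big(\frac g\varphi\Big).\tag{C1}
$$

Each use of this identity gains a factor $1/\nu$. One use in the variation of constants formula gives $X=O(\nu^{-1})$. Since $Db=\bar Db+(D_1-D_2)(U(\Theta)-\zeta)b$, three uses give $\langle Db\rangle_t=O(\nu^{-3}+1/t)$.

Let $Z$ be the primitive of zero mean of $(v_1-v_2)(U-\zeta)$. It is a sawtooth of height $v_1\zeta=V/2$, so its mean square is $V^2/48$. Put

$$
x=\frac2\nu Z(\Theta),\qquad\mathbf P=\frac{\mathbf p}\varphi,\qquad\mathbf Q=\frac{\mathbf q}\varphi,\qquad\mathbf z=\mathbf y-\mathbf Px .
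$$

Then $\dot x=\varphi v$ and $\dot{\mathbf z}=-\mathbf K\mathbf z-(\dot{\mathbf P}+\mathbf K\mathbf P)x$. Variation of constants and Eq. (C1) give $\mathbf z=O(\nu^{-2}+e^{-\kappa t})$.

Equation (6) with $\mathbf P,\mathbf Q$ in place of $\mathbf p,\mathbf q$ returns $W/\varphi^2$, because the terms in $\dot\varphi$ cancel. Direct differentiation therefore shows that

$$
v\,\mathbf q^\top\mathbf y=\frac d{dt}\Big[\frac{x^2}2\mathbf Q^\top\mathbf P+x\,\mathbf Q^\top\mathbf z\Big]+x^2\frac W{\varphi^2}+x\,(\mathbf K^\top\mathbf Q-\dot{\mathbf Q})^\top\mathbf z .
$$

The averages over $[0,t]$ of the first and last terms are $O(\nu^{-3}+1/t)$. For the middle term, apply Eq. (C1) with $\Upsilon=Z^2-V^2/48$. Its average equals $V^2\langle W/\varphi^2\rangle/(12\nu^2)$, up to the same error. This proves Eq. (12).

**The Markov signal.** The chain has relaxation rate $\lambda=\nu/(2\zeta(1-\zeta))$. Moreover,

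$$
\mathbb E\,D=\bar D,\qquad\mathbb E[v(t)v(t-s)]=v_1|v_2|\,e^{-\lambda|s|}.
$$

Extend the chain to all real times, and start $X$ and $\mathbf y$ at $-\infty$. This changes them only by exponentially decaying terms. The shift by $\tau$ is ergodic, so Birkhoff's theorem gives, almost surely for each fixed phase,

$$
\Gamma=v_1|v_2|\int_0^\infty e^{-\lambda s}C(s)\,ds=\frac{v_1|v_2|\,c_0}\lambda+O(\lambda^{-2}),\qquad\langle X^2\rangle=\frac{\zeta(1-\zeta)}{1+\lambda}.
$$

Since $v_1|v_2|/\lambda=V^2/(2\nu)$, this is Eq. (13). Finally, $F_2(t)$ is Lipschitz in $t_0$, uniformly in $t$. The identity for $\Gamma$ holds almost surely on a countable dense set of phases, and therefore at all phases. ∎
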